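\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,times}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{note}{\textbf{Note}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Var}{\operatorname{Var}}

\title{Capacity Achieving Linear Codes whose Generating and Parity-Check Matrices are Both Optimally Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that a capacity achieving linear code can have the sparsest possible generating matrix and the sparsest possible parity-check matrix at the same time, up to factors $1+o(1)$. We consider maximum a posteriori decoding over any binary-input memoryless symmetric channel with capacity $0<C<1$. Let $n$ be the block length, $\delta$ the gap to capacity and $\epsilon\le 1/2$ the block error probability, where $\delta\to0$ and $\ln(1/\epsilon)=o(n\delta^2)$. We construct codes in which every generator has weight at most $(1+o(1))\ln(n/\epsilon)/\ln(1/Z)$ and every parity check has weight at most $(1+o(1))\ln(1/\delta)/\ln(1/g)$. Here $Z$ is the Bhattacharyya parameter and $g$ is the mean square reliability of the channel output. We also show that no linear code improves either constant, even on average and even if its other matrix is dense. The same conclusion holds for fixed $\epsilon<1/2$ at the rate given by the normal approximation. For a small fixed gap and a polynomially small error probability, we obtain low-density parity-check codes with nearly optimal generator weights and polynomial-time decoding. Finally, at each fixed rate below capacity, the best error exponent for generating matrices of density $\rho$ is $(1+o(1))\rho\ln(1/Z)$ as $\rho\to0$.
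\end{abstract}

\section{Introduction}\label{sec:intro}
Reliable communication is possible at all rates below the channel capacity $C$ \cite{Shannon}, and over the Binary Symmetric Channel (BSC) and the Binary Erasure Channel (BEC) it is possible with linear codes \cite{Elias}. The classical proof uses generating matrices in which about half of the entries are ones. Makhdoumi Kakhaki \emph{et al.} \cite{source} showed that independent Bernoulli($\rho$) entries suffice over the BSC for every constant $0<\rho<1$, and they treated densities of order $(\log n)/n$ over the BEC. They conjectured that a density $n^{-\gamma}$, $0<\gamma<1$, suffices over the BSC, and asked for an analysis of the trade-off between the density and the error exponent. The scaling exponent of sparse random codes over the BEC was later studied in \cite{Mahdavifar}, and systematic Bernoulli matrices over Binary-input Memoryless Symmetric (BMS) channels in \cite{BGM}. Pang, Mahdavifar and Pradhan \cite{Pang} obtained generating matrices with $O(n\log n)$ ones over BMS channels, with a constant that grows as the rate approaches $C$.

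A separate line of work concerns Low-Density Parity-Check (LDPC) codes \cite{Gallager}. For a gap $\delta$ to capacity, checks of weight $\Theta(\log(1/\delta))$ are necessary and sufficient under optimal decoding \cite{SU,WS}. As pointed out in \cite{source}, an LDPC code need not have a sparse generating matrix. A sparse systematic generating matrix does give a sparse parity-check matrix, but the two then have the same number of ones up to $O(n)$, so that their weights cannot be chosen separately.

The closest earlier result is due to Mazumdar, Chandar and Wornell \cite[Theorem 6]{MCW}, who studied the two weights together under the names update-efficiency and local repairability. Over the BSC and the BEC, they used direct sums of short LDPC codes to obtain checks of weight $O(\log(1/\delta))$ and generators of weight $O((\log n)/E_L)$. Here $E_L$ is an error exponent at gap $\delta$, so the second bound is at least of order $\delta^{-2}\log n$. They also proved that the largest generator weight of a reliable linear code of positive rate is asymptotically at least $\ln n/(2\ln(1/p))$ over a BEC with erasure probability $p$, and at least $\ln n/\ln((1-p)/p)$ over a BSC with cross-over probability $p$.

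In this paper, we find the optimal leading constants of both weights and prove that a single code attains them. For a BMS channel with $0<C<1$ and a block error probability $\epsilon$, the optimal generator and check weights are
\begin{equation}\label{eq:star}
w^*=\frac{\ln(n/\epsilon)}{\ln(1/Z)},\qquad v^*=\frac{\ln(1/\delta)}{\ln(1/g)},
\end{equation}
where $Z$ and $g$ are channel parameters defined in the next section. This holds up to factors $1+o(1)$ when $\delta\to0$, $\epsilon\le1/2$ and $\ln(1/\epsilon)=o(n\delta^2)$. It also holds for fixed $\epsilon<1/2$ at the rate given by the normal approximation \cite{PPV}. Thus the gap to capacity has no first-order effect on the generating matrix, and the error probability has none on the parity-check matrix. In particular, at any fixed rate below $C$, the constant density of \cite{source} can be replaced by $(1+\eta)\ln n/(n\ln(1/Z))$ for any $\eta>0$, using a code whose checks have bounded weight. Compared with \cite{MCW}, the factor $\delta^{-2}$ is removed, and the two lower bounds quoted above are at least doubled and extended to the average weight.

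Our proofs build on several known ideas. The encoder applies a sparse matrix and then the inverse of another sparse matrix, as in MacKay--Neal codes \cite{MacKay} and repeat-accumulate codes \cite{DJM}. The first matrix has the layered form of Gallager's ensemble \cite{Gallager}. We make the second one block diagonal, so that its block size sets the generator weight without affecting the check weight. The separate treatment of light codewords follows Miller and Burshtein \cite{MB}. Our lower bound on the check weight rests on the entropy inequality of \cite{Gallager,WS}, and its constant is theirs. Our lower bound on the generator weight refines the concentration approach of \cite{MCW}, and uses the device of revealing a random set of message bits \cite{Montanari}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:ach} describes the codes and states the main theorem. Section \ref{sec:conv} gives the matching lower bounds, and Section \ref{sec:con} contains the conclusions. The proofs are in the appendices.

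\section{Preliminaries}\label{sec:pre}
Every BMS channel is equivalent to one of the following form \cite[Chapter 4]{RU}. At the $j$th use, a reliability $t_j\in[0,1]$ is drawn independently from a fixed distribution. A noise bit $N_j$, equal to one with probability $(1-t_j)/2$, is added to the input, and the receiver observes the sum together with $t_j$. Let $h$ be the binary entropy function in nats, and put
\[
C=1-\frac{\E\, h((1-t_1)/2)}{\ln 2},\qquad Z=\E\sqrt{1-t_1^2},\qquad g=\E\, t_1^2 .
\]
Throughout the paper the channel is fixed and $0<C<1$, so that $0<Z,g<1$. For the BSC, $Z=2\sqrt{p(1-p)}$ and $g=(1-2p)^2$. For the BEC, $Z=p$ and $g=1-p$.

A linear code of rate $k/n$ maps a uniformly distributed message $X\in\{0,1\}^k$ to $\bA X$, where the generating matrix $\bA$ is an $n\times k$ matrix of rank $k$ over $\mathbb{GF}(2)$. A parity-check matrix is an $(n-k)\times n$ matrix $\bH$ of full rank with $\bH\bA=0$. We write $|x|$ for the Hamming weight of $x$, and $p_e$ for the block error probability of the Maximum A Posteriori (MAP) decoder.

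\begin{definition}
The \emph{generator weights} of $\bA$ are the weights of its columns. The \emph{check weights} of $\bH$ are the weights of its rows. The \emph{density} of $\bA$ is its average generator weight divided by $n$.
\end{definition}

\begin{definition}
The \emph{information density} is $\iota_n=\sum_{j=1}^n\log_2(1+t_j(-1)^{N_j})$. Its mean is $nC$, and we denote its variance by $nV$, where $V>0$. We put
\[
P_n(\delta)=\PP\big(\iota_n\le n(C-\delta)\big).
\]
\end{definition}

The function $P_n$ is the main term of the classical achievability bounds for unrestricted codes; see \cite{PPV}. Since $2^{\iota_1}\le2$ and $\E\,2^{-\iota_1}\le1$, the Chernoff bound gives a constant $c_0>0$ such that
\begin{equation}\label{eq:chernoff}
P_n(\delta)\le e^{-c_0\delta^2n},\qquad 0<\delta\le1 .
\end{equation}

The decoder of \cite{source} draws its estimate from the posterior distribution given the channel output $Y$. Its probability of correct detection satisfies
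\begin{equation}\label{eq:sampling}
\E\,\PP(X|Y)=\E\sum_x\PP(x|Y)^2\ge\E\max_x\PP(x|Y)^2\ge(1-p_e)^2 .
\end{equation}
Hence our upper bounds on $p_e$ also hold for that decoder, after multiplication by two.

\section{Codes with Two Sparse Matrices}\label{sec:ach}
\subsection{Code construction}
We need sparse square matrices whose inverses have columns of nearly equal weight.

\begin{definition}\label{def:spread}
An $m\times m$ binary matrix $T$ is \emph{$(\eta,\kappa,s)$-spreading} if it is invertible, has at most $s+1$ ones in each row and each column, and every $x$ with $|Tx|\le\kappa m$ satisfies
\[
|x|\le\frac{|Tx|}{100}\qquad\text{or}\qquad\Big||x|-\frac m2\Big|\le\eta m .
\]
\end{definition}

Such matrices exist by Lemma \ref{lem:inner} in Appendix \ref{app:inner}. The first alternative is impossible when $|Tx|=1$. Therefore, if $\kappa m\ge1$, every column of $T^{-1}$ has weight between $(\frac12-\eta)m$ and $(\frac12+\eta)m$.

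\begin{definition}\label{def:ensemble}
Let $\lambda$ be odd, let $k$ be a multiple of $\lambda+1$, let $M\le k$ be a multiple of $m$, and let $k+dM\le n$. We use the following matrices.
\begin{itemize}
\item $\bQ$ is the $k\times k$ block diagonal matrix whose blocks have order $\lambda+1$, zeros on the diagonal and ones elsewhere. Since $\lambda+1$ is even, $\bQ^2$ is the identity.
\item $\bT$ is the $M\times M$ block diagonal matrix made of $M/m$ copies of a spreading matrix $T$.
\item $\bS_1,\dots,\bS_d$ are independent $M\times k$ matrices. Each is uniformly distributed among the matrices with a single one in every column and with prescribed row weights, all equal to $\lfloor k/M\rfloor$ or $\lceil k/M\rceil$.
\end{itemize}
The code is given by
\begin{equation}\label{eq:code}
\bA X=\big(\bQ X,\ \bT^{-1}\bS_1X,\ \dots,\ \bT^{-1}\bS_dX,\ 0\big),
\end{equation}
where the last part consists of $n-k-dM$ zeros.
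\end{definition}

A word $(c_0,c_1,\dots,c_d,c_{d+1})$, divided in the same way, is a codeword exactly when
\begin{equation}\label{eq:checks}
\bS_a\bQ c_0+\bT c_a=0\quad(1\le a\le d),\qquad c_{d+1}=0 .
\end{equation}
These $n-k$ equations are independent and define $\bH$. The generator weights are about $dm/2$, while the nontrivial checks have weight at most about $\lambda k/M$. Increasing $m$ raises only the first quantity, and increasing $\lambda$ essentially raises only the second. This is what allows the two weights to be chosen separately.

\subsection{Capacity achieving codes with two sparse matrices}
The following is our main theorem. The quantities $w^*$ and $v^*$ are those of (\ref{eq:star}).

\begin{theorem}\label{th:main}
Consider a BMS channel with $0<C<1$. For every $0<\eta<1$ there is a $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $0<\epsilon<1$ and $n\ge2$ satisfy
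\begin{equation}\label{eq:hyp}
\ln(n/\epsilon)\le\delta^{3/2}n .
\end{equation}
Then there is a linear code of length $n$ and rate at least $C-\delta$, with matrices $\bA$ and $\bH$, such that
\begin{enumerate}
\item every column of $\bA$ has weight at most $(1+\eta)w^*$;
\item every row of $\bH$ has weight at most $(1+\eta)v^*$;
\item $p_e\le P_n((1-\eta)\delta)+\epsilon$.
\end{enumerate}
In addition, the rows of $\bA$ have weight $O(w^*)$ and the columns of $\bH$ have weight $O(v^*)$, with constants that depend only on the channel and $\eta$.
\end{theorem}
\emph{Proof:} See Lemma \ref{lem:light} and the proof in Appendix \ref{app:main}.

\begin{note}
The proof shows that, with suitable parameters, a random code from Definition \ref{def:ensemble} has all these properties with probability at least $1-\eta$.
\end{note}

\begin{note}
Fix $R<C$, and apply the theorem with $\eta/2$, $\epsilon=1/\ln n$ and a small fixed $\delta\le C-R$. For large $n$, this gives codes of rate at least $R$ with $p_e\to0$ and density at most $(1+\eta)\ln n/(n\ln(1/Z))$. The row and column weights of their parity-check matrices are bounded independently of $n$.
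\end{note}

Condition (\ref{eq:hyp}) allows $\epsilon$ to be exponentially small. We can therefore use the theorem at a logarithmic block length and take direct sums, as in \cite{MCW,Pang}, without losing the constants.

\begin{proposition}\label{pr:poly}
For every $0<\eta<1$ there is a $\delta_0>0$ such that, for all fixed $0<\delta\le\delta_0$ and $\gamma>0$ and all large $n$, there is a linear code of length $n$ and rate at least $C-\delta$ with $p_e\le n^{-\gamma}$ which satisfies 1) and 2) of Theorem \ref{th:main} for $\epsilon=n^{-\gamma}$. Its MAP decoder uses a number of arithmetic operations that is polynomial in $n$, with a degree depending on the channel, $\eta$, $\delta$ and $\gamma$.
\end{proposition}
\emph{Proof:} See Appendix \ref{app:props}.

\section{Optimality of the Two Weights}\label{sec:conv}
The next theorem applies to all linear codes. Each of its parts concerns one matrix and assumes nothing about the other.

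\begin{theorem}\label{th:conv}
Consider a BMS channel with $0<C<1$. For every $0<\eta<1$ there are $n_0$ and $\delta_0>0$ such that the following holds for every linear code of length $n\ge n_0$ with $p_e\le\epsilon$, where $0<\epsilon\le1-\eta$.
\begin{enumerate}
\item If the rate is at least $\eta$, every generating matrix has average generator weight at least $(1-\eta)w^*$.
\item If the rate is at least $C-\delta$, where $n^{-1/2}\le\delta\le\delta_0$, every parity-check matrix has average check weight at least $(1-\eta)v^*$.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Lemma \ref{lem:conv} and the proof in Appendix \ref{app:conv}.

Together, the two theorems show that there is no first-order trade-off between the two kinds of sparsity. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{pr:match}
Let $\delta=\delta_n\to0$ and $\epsilon=\epsilon_n\le1/2$ satisfy $\ln(1/\epsilon)=o(n\delta^2)$. There are linear codes of rate at least $C-\delta$ with $p_e\le\epsilon$ whose largest generator and check weights are $(1+o(1))w^*$ and $(1+o(1))v^*$. For all linear codes with this rate and error probability, the average weights are at least $(1-o(1))w^*$ and $(1-o(1))v^*$. The same statements hold for every fixed $0<\epsilon<1/2$ and a suitable sequence
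\[
\delta=(1+o(1))\sqrt{V/n}\;\Phi^{-1}(1-\epsilon).
\]
\end{proposition}
\emph{Proof:} See Appendix \ref{app:props}.

\begin{note}
For finite output alphabets, the last gap is asymptotically the smallest possible for any code \cite{PPV}. Over the BSC with $p=0.11$, it is attained with generator weights of about $2.13\ln n$ and check weights of about $1.01\ln n$.
\end{note}

We finally turn to the relation between sparsity and the error exponent, which was observed numerically in \cite{source}. Let $E(R,\rho)$ be the supremum of $\liminf_{n\to\infty}-\frac1n\ln p_e$ over all sequences of linear codes of rate at least $R$ with generating matrices of density at most $\rho$.

\begin{proposition}\label{pr:exp}
For every $0<R<C$,
\[
\lim_{\rho\to0}\frac{E(R,\rho)}{\rho}=\ln\frac1Z .
\]
Moreover, for every $0<\eta<1$ and all sufficiently small $\rho$, an exponent of at least $(1-\eta)\rho\ln(1/Z)$ is attained by codes whose check weights are bounded independently of $n$ and $\rho$.
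\end{proposition}
\emph{Proof:} See Appendix \ref{app:props}.

\section{Conclusions}\label{sec:con}
In Theorem \ref{th:main}, we constructed codes for BMS channels whose generator weight is set by $n/\epsilon$ and whose check weight is set by the gap to capacity. In Theorem \ref{th:conv} and Proposition \ref{pr:match}, we showed that both leading constants are optimal among linear codes in the stated ranges of $\delta$ and $\epsilon$. Proposition \ref{pr:poly} added polynomial-time decoding at a fixed gap, and Proposition \ref{pr:exp} gave the first-order trade-off between density and error exponent at low densities.

Our matrices do not have independent entries, so we make no claim about the Bernoulli ensemble of \cite{source} itself. The degree of the polynomial in Proposition \ref{pr:poly} grows as the gap shrinks, and it would be useful to know whether an iterative decoder can work with the same weights. The lower-order terms of the two weights, and a possible trade-off between those terms, are also left for future work.

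\appendices
\section{\textbf{Conventions}}\label{app:conv0}
In Appendices \ref{app:inner}--\ref{app:conv}, all constants depend only on the channel and $\eta$. We write
\[
\zeta=\ln(1/Z),\qquad L=\ln(n/\epsilon),
\]
so that $w^*=L/\zeta$. We use two standard counting bounds. For real $0<u\le U$, a set of at most $U$ elements has at most $(eU/u)^u$ subsets of size at most $u$. For $\xi\le1/2$, a set of $U$ elements has at most $e^{Uh(\xi)}$ subsets of size at most $\xi U$. We also use the inequality $h(\frac12-x)\le\ln2-2x^2$.

\section{\textbf{Lemmas \ref{lem:alloc} and \ref{lem:inner}}}\label{app:inner}
\begin{lemma}\label{lem:alloc}
Place $\nu$ objects in $\nu$ slots by a uniformly random bijection. The slots are divided into $M\le\nu$ cells of sizes $b_j\in\{\lfloor\nu/M\rfloor,\lceil\nu/M\rceil\}$. Mark $i$ fixed objects, and let $\Pi\in\{0,1\}^M$ list the parities of the numbers of marked objects in the cells. Then, for every $z\in\{0,1\}^M$,
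\begin{equation}\label{eq:allocA}
\PP(\Pi=z)\le(\nu+1)\prod_{j=1}^M\frac{1+(-1)^{z_j}(1-2i/\nu)^{b_j}}{2}.
\end{equation}
Suppose also that $1\le i\le\nu/2$. If the marked objects are placed one at a time, each falls in any given cell with conditional probability at most $4/M$, and
\begin{equation}\label{eq:allocB}
\PP(\Pi=z)\le(32i/M)^{i/2}.
\end{equation}
\end{lemma}
\emph{Proof:} If the slots are marked independently with probability $i/\nu$, the probability of $\Pi=z$ is the product in (\ref{eq:allocA}). Conditioning on exactly $i$ marks gives the distribution in the lemma. Since $i$ is a mode of the number of marks, the conditioning event has probability at least $1/(\nu+1)$. This proves (\ref{eq:allocA}).

A cell has at most $2\nu/M$ slots, and at least $\nu/2$ slots are free when a marked object is placed. This gives the bound $4/M$. For (\ref{eq:allocB}), we may assume $|z|\le i$ and $8i\le M$. Call a marked object \emph{forced} if it falls in a cell with $z_j=1$ or in a cell that already holds a marked object. This has conditional probability at most $8i/M$. If $\Pi=z$, every unforced object is followed by a forced one in the same cell, so at least $i/2$ objects are forced. The probability of this is at most $2^i(8i/M)^{i/2}$. $\blacksquare$

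\begin{lemma}\label{lem:inner}
For every $0<\eta\le1/50$ there are $\kappa>0$, $s$ and $m_0$ such that an $(\eta,\kappa,s)$-spreading matrix of order $m$ exists for every $m\ge m_0$.
\end{lemma}
\emph{Proof:} Put $c=-\ln((1+e^{-1/32})/2)$. Choose $\xi_0,\kappa\in(0,1/4)$ with $h(\xi_0)\le c/2$ and $h(2\kappa)+2\kappa\le\min\{c/4,\eta^2\}$. Let $s$ be a sufficiently large odd constant. Give $s$ objects to each of $m$ columns, and place the $sm$ objects at random in $m$ rows of $s$ slots each. Let each entry of $T_0$ be the parity of the number of objects of its column that lie in its row. The rows and columns of $T_0$ have weight at most $s$. For $|x|=j$, the vector $T_0x$ is distributed as $\Pi$ in Lemma \ref{lem:alloc} with $\nu=sm$, $M=m$ and $i=sj$. We show that the following three properties hold with probability tending to one as $m\to\infty$.

\emph{(i) If $1\le|x|\le m/(64s)$, then $|T_0x|>101|x|$.} Let $j=|x|$ and $q=32sj/m\le1/2$. By (\ref{eq:allocB}), the expected number of violations of weight $j$ is at most
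\[
\Big(\frac{em}{j}\Big)^j\Big(\frac mj\Big)^{101j}q^{sj/2}
=\Big[e(32s)^{103}q^{s/2-103}\,\frac jm\Big]^j\le\Big(\frac jm\Big)^j
\]
for large $s$. The sum over $j$ is at most $\sum_j(j/m)2^{1-j}=O(1/m)$.

\emph{(ii) If $|x|=\xi m$ with $\xi\ge1/(64s)$ and $|\xi-\frac12|\ge\eta$, then $|T_0x|>2\kappa m$.} By (\ref{eq:allocA}), the expected number of violations of weight $\xi m$ is at most $(sm+1)e^{m\psi}$, where
\[
\psi=h(\xi)+h(2\kappa)+\begin{cases}\ln\frac{1+(1-2\xi)^s}{2},&\xi<1/2,\\(2\kappa-1)\ln2,&\xi>1/2.\end{cases}
\]
In the second line we used $(1-2\xi)^s<0$. For $\xi\le\xi_0$, we have $(1-2\xi)^s\le e^{-1/32}$ and hence $\psi\le-c/4$. For $\xi_0\le\xi\le\frac12-\eta$, we have $\psi\le-\eta^2+(1-2\xi_0)^s\le-\eta^2/2$. For $\xi\ge\frac12+\eta$, we have $\psi\le-\eta^2$. Thus the sum over all weights tends to zero.

\emph{(iii) The kernel of $T_0$ has dimension at most $\kappa m$.} Under (i) and (ii), all nonzero kernel vectors have $|\xi-\frac12|<\eta$. By (\ref{eq:allocA}), the expected number of such kernel vectors is at most $(sm+1)(1+(2\eta)^s)^m\le(sm+1)2^{\kappa m/2}$. Markov's inequality gives (iii).

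Fix $T_0$ with these properties, and choose an invertible submatrix of maximal order. Pair the remaining rows with the remaining columns, and obtain $T$ by flipping the entry of each pair. The Schur complement of the submatrix changes from zero to a permutation matrix, so $T$ is invertible. Its rows and columns have weight at most $s+1$, and
\[
|Tx+T_0x|\le\min\{|x|,\kappa m\}\qquad\text{for all }x .
\]
Let $x\ne0$ and $|Tx|\le\kappa m$. Then $|T_0x|\le2\kappa m$. By (ii), either $||x|-m/2|\le\eta m$ or $|x|\le m/(64s)$. In the second case, (i) gives $|Tx|\ge100|x|$. $\blacksquare$

\section{\textbf{Lemma \ref{lem:light} and the Proof of Theorem \ref{th:main}}}\label{app:main}
We assume $\eta\le1/50$ and prove the theorem with $1+15\eta$ in place of $1+\eta$ in 1) and 2). Replacing $\eta$ by $\eta/50$ then gives the statement. In this appendix, limits are taken as $\delta\to0$, uniformly over all $n$ and $\epsilon$ that satisfy (\ref{eq:hyp}), and inequalities are asserted for sufficiently small $\delta$. From (\ref{eq:hyp}),
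\begin{equation}\label{eq:scales}
n\to\infty,\qquad\ln(1/\delta)\le\ln n\le L,\qquad L\ln(1/\delta)=o(\delta n).
\end{equation}

\emph{Choice of the parameters.} Take $\kappa$, $s$ and $m_0$ from Lemma \ref{lem:inner}, and fix an odd constant $\lambda$ such that
\begin{equation}\label{eq:lambda}
\frac{\lambda C\ln(1/g)}{2(1-C)\zeta}\ge\max\{m_0,\ 200/\kappa,\ 1/\eta\}.
\end{equation}
Let $k$ be the least multiple of $\lambda+1$ with $k\ge n(C-\delta)$, and put
\[
d=\Big\lceil\frac{(1+4\eta)(n-k)v^*}{\lambda k}\Big\rceil,\qquad
m=\Big\lceil\frac{2(1+10\eta)w^*}{d}\Big\rceil,\qquad
M=m\Big\lfloor\frac{n-k}{dm}\Big\rfloor .
\]
We also write $r=dM$, $b=\lfloor k/M\rfloor$ and $\ell=(\frac12-\eta)m$.

Since $k/n\to C$, we have $d\to\infty$ and $d\le2(1-C)v^*/(\lambda C)$. By (\ref{eq:scales}), $w^*/v^*\ge\ln(1/g)/\zeta$. Hence $w^*/d$ is at least the left side of (\ref{eq:lambda}). It follows that $m\ge m_0$, $\kappa m\ge200$ and
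\begin{equation}\label{eq:dm}
2(1+10\eta)w^*\le dm\le2(1+11\eta)w^* .
\end{equation}
Moreover, $n-k-dm<r\le n-k$, and therefore
\begin{equation}\label{eq:b}
r/n\to1-C,\qquad M\to\infty,\qquad b=\Theta(d),\qquad\lambda b=(1+4\eta+o(1))v^* .
\end{equation}
Finally, (\ref{eq:dm}) gives
\begin{equation}\label{eq:ell}
(1-\eta)(1-2\eta)\,\zeta d\ell\ge(1-5\eta)(1+10\eta)L\ge(1+\eta)L .
\end{equation}
We use the code of Definition \ref{def:ensemble} with any $(\eta,\kappa,s)$-spreading matrix of order $m$. The following lemma deals with the messages of very small or very large weight.

\begin{lemma}\label{lem:light}
There is a constant $0<\theta<1/4$ such that, with probability $1-o(1)$,
\[
\sum_{X\ne0:\ |X|\notin(\theta k,(1-\theta)k)}Z^{|\bA X|}\le\frac{\epsilon}{2}.
\]
\end{lemma}
\emph{Proof:} Put $K_1=3/(\eta\zeta)$, $K_2=200K_1\zeta$ and $K_3=1/\kappa+3K_1$. We first choose a small constant $\alpha\le e^{-12/\eta^2}$ and then choose $\theta$. Write $i=|X|$.

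\emph{Step 1: $1\le i\le\alpha M$.} Let $y=\ln(k/i)$ and $f=\ln(M/i)$. Then $\ln(1/\alpha)\le f\le y\le f+\ln(b+1)$. Since $b=O(d)$ and $d\to\infty$, we have
\begin{equation}\label{eq:y}
1+y\le\eta^2df/12 .
\end{equation}
Define
\[
D=\begin{cases}(1-2\eta)i\ell,&L\le K_2y,\\\max\{\ell,\ K_1iy/d\},&L>K_2y.\end{cases}
\]
We claim that, for each $a$,
\begin{equation}\label{eq:layer}
\PP\big(|\bT^{-1}\bS_aX|<D\big)\le e^{-\eta if/3}.
\end{equation}
Note that $\bS_aX$ is distributed as $\Pi$ in Lemma \ref{lem:alloc} with $\nu=k$. By a \emph{block} we mean the $m$ coordinates that belong to one copy of $T$.

Suppose first that $L\le K_2y$. Then $y\ge(\ln n)/K_2\to\infty$. A marked object falls in a block that already holds a marked object with conditional probability at most
\[
\frac{4im}{M}=\frac{4k}{r}\,dm\,e^{-y}=O(ye^{-y})\le e^{-y/2}.
\]
The probability that this happens at least $\eta i$ times is at most $2^ie^{-\eta iy/2}\le e^{-\eta if/3}$. Otherwise, at least $(1-2\eta)i$ blocks hold exactly one marked object. Each of them contributes a column of $T^{-1}$, of weight at least $\ell$. This proves (\ref{eq:layer}) in the first case.

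Suppose now that $L>K_2y$. We count the vectors $z$ with $|z|\le i$ for which $x=\bT^{-1}z$ has weight less than $D$. Call a block \emph{dense} if $z$ has more than $\kappa m$ ones in it, and \emph{heavy} if $x$ has at least $\ell$ ones in it. There are at most $i/(\kappa m)\le i/200$ dense blocks. There is no heavy block if $D=\ell$. Thus, for either value of $D$, the number of heavy blocks is at most
\[
\frac{K_1iy}{d\ell}\le\frac{K_1\zeta iy}{L}\le\frac{i}{200},
\]
where we used (\ref{eq:ell}). Since $m\le3\ell$ and $y\le df$, the dense and heavy blocks together contain at most $i/\kappa+3K_1iy/d\le K_3if$ coordinates. In every other block, the first alternative of Definition \ref{def:spread} holds. Hence $x$ has at most $i/100$ ones in all the other blocks together.

The vector $z$ is determined by the set of blocks that are dense or heavy, the restriction of $z$ to these blocks, and the restriction of $x$ to the other blocks. The number of possible $z$ is therefore at most $(100e^{1+f})^{i/50}(eK_3f)^i$. By (\ref{eq:allocB}), the probability in (\ref{eq:layer}) is at most
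\[
\Big[(100e^{1+f})^{1/50}\;eK_3f\;(32e^{-f})^{1/2}\Big]^i\le e^{-if/3},
\]
provided that $\alpha$ is small enough. We fix such an $\alpha$, and (\ref{eq:layer}) follows.

The matrices $\bS_a$ are independent, and there are at most $e^{i(1+y)}$ messages of weight $i$. The probability that one of these messages has $|\bT^{-1}\bS_aX|<D$ for at least $\eta d$ values of $a$ is at most
\[
e^{i(1+y)}\,2^d\,e^{-\eta^2dif/3}\le e^{-\eta^2dif/6}\le(i/M)^i ,
\]
by (\ref{eq:y}) and $f\ge12/\eta^2$. The sum over $i\le\alpha M$ is $O(1/M)$. Thus, with probability $1-o(1)$, all messages of Step 1 satisfy $|\bA X|\ge(1-\eta)dD$.

Assume this event. If $L\le K_2y$, then (\ref{eq:ell}) gives $\zeta|\bA X|\ge(1+\eta)iL$. The messages of weight $i$ then contribute at most $n^ie^{-(1+\eta)iL}\le(\epsilon n^{-\eta})^i$ to the sum. If $L>K_2y$, then $dD\ge(1-\eta)d\ell+\eta K_1iy$, so that
\[
\zeta|\bA X|\ge(1+\eta)L+2iy .
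\]
The contribution is then at most $e^{i(1-y)}e^{-(1+\eta)L}\le\epsilon n^{-1-\eta}$. In total, Step 1 contributes at most $3\epsilon n^{-\eta}$.

\emph{Step 2: $\alpha M<i\le\theta k$.} Since $b\ge k/(2M)$, we have $0\le(1-2i/k)^b\le e^{-\alpha}$. Put $c_1=-\ln((1+e^{-\alpha})/2)$. By (\ref{eq:allocA}), the vector $(\bT^{-1}\bS_aX)_{a\le d}$ of length $r$ takes any given value with probability at most $(k+1)^de^{-c_1r}$. Choose $0<\kappa_1<1/2$ with $h(\kappa_1)\le c_1/2$. The probability that some message of Step 2 has $|\bA X|\le\kappa_1r$ is at most
\[
(k+1)^d\,e^{kh(\theta)-c_1r/2}.
\]
As $d\ln(k+1)=o(n)$, this tends to zero if $\theta$ is small. Outside this event, Step 2 contributes at most $e^{kh(\theta)}Z^{\kappa_1r}$.

\emph{Step 3: $i\ge(1-\theta)k$.} From $X=\bQ(\bQ X)$ we get $|\bA X|\ge|\bQ X|\ge k/(2\lambda)$. These messages contribute at most $e^{kh(\theta)}Z^{k/(2\lambda)}$.

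For a small enough constant $\theta$, the contributions of Steps 2 and 3 are $e^{-\Omega(n)}$. This is $o(\epsilon)$, because $\epsilon\ge e^{-L}$ and $L=o(n)$. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem \ref{th:main}}}: We first check the weights. By (\ref{eq:code}) and (\ref{eq:dm}), a column of $\bA$ has weight at most
\[
\lambda+(\tfrac12+\eta)dm\le(1+15\eta)w^* .
\]
By (\ref{eq:checks}) and (\ref{eq:b}), a row of $\bH$ has weight at most $\lambda(b+1)+s+1\le(1+5\eta)v^*$. A row of $\bA$ has weight at most $\max\{\lambda,m(b+1)\}=O(w^*)$, and a column of $\bH$ has weight at most $\max\{\lambda d,s+1\}=O(v^*)$.

Let $P_t$ be the distribution of the noise vector $N$ given the reliabilities, so that $2^{\iota_n}=2^nP_t(N)$. A MAP error implies that
\begin{equation}\label{eq:event}
P_t(N+\bA X)\ge P_t(N)
\end{equation}
for some $X\ne0$. For a fixed code and a fixed $X$, this event has probability at most
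\[
\E\sqrt{P_t(N+\bA X)/P_t(N)}=Z^{|\bA X|}.
\]
We use this bound for the messages of Lemma \ref{lem:light}.

For the other messages, put $\tau=n(C-(1-\eta)\delta)$. When $\iota_n>\tau$, the indicator of (\ref{eq:event}) is at most $2^{n-\tau}P_t(N+\bA X)$. For every word $u\in\{0,1\}^n$,
\[
\E\,P_t(N+u)=\prod_{j=1}^n\frac{1+(-1)^{u_j}g}{2}=:\mu(u).
\]
Hence, on the event of Lemma \ref{lem:light},
\begin{equation}\label{eq:split}
p_e\le P_n((1-\eta)\delta)+\frac\epsilon2+\Gamma,\qquad
\Gamma=2^{n-\tau}\sum_{\theta k<|X|<(1-\theta)k}\mu(\bA X).
\end{equation}

It remains to bound the mean of $\Gamma$ over the code. For a word $(c_0,\dots,c_{d+1})$, put $\beta=1-2|\bQ c_0|/k$. By (\ref{eq:allocA}), the word satisfies (\ref{eq:checks}) with probability at most $(k+1)^d2^{-r}(1+|\beta|^b)^r$. If it does, its message is $\bQ c_0$. Since $\mu$ is a probability distribution, we obtain
\begin{equation}\label{eq:gamma}
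\E\,\Gamma\le(k+1)^d\,2^{n-r-\tau}\;\E_\mu\Big[e^{n|\beta|^b}\,1_{[|\beta|\le1-2\theta]}\Big].
\end{equation}
Under $\mu$, the variable $\beta$ is the average of $k/(\lambda+1)$ independent variables with values in $[-1,1]$, one for each block of $\bQ$. Each has mean $g^\lambda$, because every entry of $\bQ c_0$ is a sum of $\lambda$ independent bits. By Hoeffding's inequality, there is a constant $c_2>0$ with
\[
\PP_\mu\big(|\beta|>g^{(1-\eta)\lambda}\big)\le2e^{-c_2n}.
\]
If $|\beta|\le g^{(1-\eta)\lambda}$, then (\ref{eq:b}) gives $|\beta|^b\le\delta^{(1-\eta)(1+3\eta)}\le\delta^{1+\eta}$. Since $b\to\infty$, the expectation on the right of (\ref{eq:gamma}) is at most
\[
e^{n\delta^{1+\eta}}+2e^{n(1-2\theta)^b-c_2n}\le3e^{n\delta^{1+\eta}}.
\]
Also, $n-r-\tau\le-\eta\delta n+\lambda+1+dm$. By (\ref{eq:scales}), the quantities $dm$, $d\ln(k+1)$ and $L$ are all $o(\delta n)$. Therefore
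\[
\E\,\Gamma\le2^{-(\eta-o(1))\delta n}\le e^{-L}=\epsilon/n .
\]
By Markov's inequality, $\Gamma\le\epsilon/2$ with probability at least $1-2/n$. Together with Lemma \ref{lem:light} and (\ref{eq:split}), this proves 3) with probability $1-o(1)$. $\blacksquare$

\section{\textbf{Lemma \ref{lem:conv} and the Proof of Theorem \ref{th:conv}}}\label{app:conv}
We write $\Ent$ for entropy in nats. Let $e(w)$ be the conditional entropy of a uniform bit given the outputs of $w$ transmissions of that bit. We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM}. If $F$ is a square integrable function of independent variables, and $F^{(j)}$ is obtained by resampling the $j$th variable independently, then $\Var F\le\sum_j\E(F-F^{(j)})_+^2$.

\begin{lemma}\label{lem:conv}
Let $\bA$ have generator weights $w_1,\dots,w_k$, and suppose that $p_e\le\epsilon$ with $0<\epsilon\le1-\eta$. Put $\omega=12\epsilon/\eta^2$ and $\Lambda=\ln(2n/(\eta\epsilon))$. Then
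\begin{equation}\label{eq:entropy}
\Ent(X|Y)\le\omega+2\Lambda\sqrt{\omega n},
\end{equation}
and, for every $\xi>0$,
\begin{equation}\label{eq:floor}
\sum_{i=1}^k\exp(-\xi w_i)\,e(w_i)\le\omega\Big(1+\frac{4\Lambda^2}{\xi}\Big).
\end{equation}
\end{lemma}
\emph{Proof:} Flip each received bit once more, independently, with probability $q=\eta\epsilon/(2n)$. The result $Y'$ is the output of a BMS channel with reliabilities $t'_j=(1-2q)t_j$ and noise $N'$. Its MAP error probability is at most $\epsilon'=\epsilon+nq$, where $\epsilon'\le3\epsilon/2$ and $1-\epsilon'\ge\eta/2$. The variables
\[
U_j=\ln\frac{1+t'_j(-1)^{N'_j}}{1-t'_j(-1)^{N'_j}}
\]
are independent and satisfy $|U_j|\le\Lambda$. For $\xi\ge0$, define
\[
F_\xi=\ln\sum_{x\in\{0,1\}^k}\exp\Big(-\xi\sum_iw_ix_i-\sum_jU_j(\bA x)_j\Big),\qquad\varphi(\xi)=\E F_\xi .
\]
We have $0\le F_\xi\le F_0$. By linearity, $e^{-F_0}$ is the posterior probability of the transmitted message. Hence $\varphi(0)=\Ent(X|Y')\ge\Ent(X|Y)$.

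We first bound the mean of $F_\xi$ by its variance. Let $B=1-e^{-F_\xi}\in[0,1]$ and $\pi=\E B$. By (\ref{eq:sampling}), $1-\pi\ge(1-\epsilon')^2$, so that $\pi/(1-\pi)\le2\epsilon'/(1-\epsilon')^2\le\omega$. The inequality $ue^{-u}\le1-e^{-u}$ gives $F_\xi B\ge F_\xi-B$. Thus
\[
(1-\pi)\varphi(\xi)-\pi\le\operatorname{Cov}(F_\xi,B)\le\sqrt{\pi(1-\pi)\Var F_\xi},
\]
and consequently
\begin{equation}\label{eq:meanvar}
\varphi(\xi)\le\omega+\sqrt{\omega\Var F_\xi}.
\end{equation}

Next we bound the variance. Let $\langle\cdot\rangle$ denote the average over $x$ with weights proportional to the terms in the definition of $F_\xi$. The function $F_\xi$ is convex in $U_j$, with derivative $-\langle(\bA x)_j\rangle\in[-1,0]$. Resampling $U_j$ therefore lowers $F_\xi$ by at most $2\Lambda\langle(\bA x)_j\rangle$. The Efron--Stein inequality gives
\begin{equation}\label{eq:var}
\Var F_\xi\le4\Lambda^2\,\E\langle|\bA x|\rangle\le4\Lambda^2\min\{n,-\varphi'(\xi)\},
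\end{equation}
because $|\bA x|\le\sum_iw_ix_i$ and $\varphi'(\xi)=-\E\langle\sum_iw_ix_i\rangle$. Taking $\xi=0$ in (\ref{eq:meanvar}) and (\ref{eq:var}) proves (\ref{eq:entropy}).

Suppose that $\varphi(\xi)>\omega$. Since $\varphi$ is non-increasing, $\varphi-\omega$ is positive on $[0,\xi]$. On this interval, (\ref{eq:meanvar}) and (\ref{eq:var}) give $(\varphi-\omega)^2\le-4\Lambda^2\omega\varphi'$. In other words, the derivative of $1/(\varphi-\omega)$ is at least $1/(4\Lambda^2\omega)$. Integration yields
\begin{equation}\label{eq:riccati}
\varphi(\xi)\le\omega+4\Lambda^2\omega/\xi,
\end{equation}
which is trivially true also when $\varphi(\xi)\le\omega$.

Finally, let $I\subseteq\{1,\dots,k\}$ contain each $i$ independently with probability $\exp(-\xi w_i)$. Then
\[
e^{F_\xi}=\E_I\sum_{x:\ x_i=0\text{ for }i\notin I}\exp\Big(-\sum_jU_j(\bA x)_j\Big).
\]
For fixed $I$, the logarithm of the inner sum has mean $\Ent(X_I|Y',X_{I^c})$. Jensen's inequality, the chain rule and the data processing inequality give
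\[
\varphi(\xi)\ge\E_I\,\Ent(X_I|Y',X_{I^c})\ge\E_I\sum_{i\in I}\Ent\big(X_i\,|\,Y,(X_l)_{l\ne i}\big)=\sum_i\exp(-\xi w_i)\,e(w_i).
\]
With (\ref{eq:riccati}), this proves (\ref{eq:floor}). $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem \ref{th:conv}}}: 1) Let $p_0$ and $p_1$ be the output densities for $w$ transmissions of $0$ and of $1$. The function $Z^{-w}\sqrt{p_0p_1}$ is a probability density. Under it, $\ln(p_0/p_1)$ is a sum of $w$ independent symmetric variables. Their common variance $\sigma^2$ is finite, since $\sqrt{1-t^2}\,\ln^2\frac{1+t}{1-t}$ is bounded on $[0,1)$. Using $h(u)\ge\min\{u,1-u\}$ and Jensen's inequality, we get
\[
e(w)\ge\frac12\int\min\{p_0,p_1\}=\frac12\int\sqrt{p_0p_1}\,\exp\Big(-\frac12\Big|\ln\frac{p_0}{p_1}\Big|\Big)\ge\frac12Z^w\exp\Big(-\frac{\sigma\sqrt w}{2}\Big).
\]
Take $\xi=\eta\zeta/2$. Then $e(w)\ge c\exp(-(\zeta+\xi)w)$ for all $w$ and a constant $c>0$. Let $\bar w$ be the average generator weight. By convexity and (\ref{eq:floor}),
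\[
ck\exp(-(1+\eta)\zeta\bar w)\le\omega(1+4\Lambda^2/\xi)=O(\epsilon L^2).
\]
Since $k\ge\eta n$, this gives $(1+\eta)\zeta\bar w\ge L-2\ln L-O(1)$. As $L\ge\ln n$, we obtain $\bar w\ge(1-\eta)w^*$ for large $n$.

2) We repeat the syndrome argument of \cite{Gallager,WS}. Let $v_1,\dots,v_{n-k}$ be the check weights. Given the reliabilities $t$, the $j$th bit of $\bH N$ equals one with probability $(1-\chi_j)/2$, where $\chi_j$ is the product of the $v_j$ reliabilities in that check. Its entropy is at most $\ln2-\chi_j^2/2$, and $\E\chi_j^2=g^{v_j}$. The word $\bA X+N$ has syndrome $\bH N$, and each syndrome belongs to $2^k$ words. Therefore
\[
\Ent(\bA X+N\,|\,t)\le n\ln2-\frac12\sum_jg^{v_j}.
\]
Since $\Ent(N|t)=n(1-C)\ln2$, it follows that
\[
\Ent(X|Y)\ge(k-nC)\ln2+\frac12\sum_jg^{v_j}.
\]
By (\ref{eq:entropy}) with $\epsilon=1-\eta$, the left side is $O(\sqrt n\ln n)$. In particular, $n-k\ge(1-C)n/2$ for large $n$. By convexity, the average check weight $\bar v$ satisfies
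\[
g^{\bar v}=O\big(\delta+n^{-1/2}\ln n\big)=O\big(\delta\ln(1/\delta)\big),
\]
where we used $n^{-1/2}\le\delta\le1/e$. For small $\delta_0$, this gives $\bar v\ge(1-\eta)v^*$. $\blacksquare$

\section{\textbf{The Proofs of Propositions \ref{pr:poly}, \ref{pr:match} and \ref{pr:exp}}}\label{app:props}
\textbf{\emph{Proof of Proposition \ref{pr:poly}}}: Apply Theorem \ref{th:main} with $\eta/2$, gap $\delta/2$, length $n'=\lceil K\ln n\rceil$ and error parameter $\epsilon'=n^{-1-\gamma}$. We have $\ln(n'/\epsilon')=(1+\gamma+o(1))\ln n$. For a large constant $K$, condition (\ref{eq:hyp}) holds, and $P_{n'}(\delta/4)\le\epsilon'$ by (\ref{eq:chernoff}). Take the direct sum of $\lfloor n/n'\rfloor$ copies of this code and append zeros to reach length $n$. For large $n$, the rate is at least $C-\delta$, the error probability is at most $2\epsilon'n/n'\le n^{-\gamma}$, and the generator weights are at most $(1+\eta)(1+\gamma)\ln n/\zeta$. The check weights are at most $(1+\eta/2)\ln(2/\delta)/\ln(1/g)$, which is at most $(1+\eta)v^*$ if $\delta_0$ is small. MAP decoding compares at most $2^{n'}=n^{O(K)}$ codewords in each copy. $\blacksquare$

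\medskip
\textbf{\emph{Proof of Proposition \ref{pr:match}}}: Fix $\eta\le1/2$. In the first case, $n\delta^2\to\infty$, and so $\delta^{3/2}n\ge\max\{n^{1/4},n\delta^2\}$ for large $n$. Hence (\ref{eq:hyp}) holds with $\epsilon/2$ in place of $\epsilon$. By (\ref{eq:chernoff}), $P_n(\delta/2)\le\epsilon/2$ for large $n$, and Theorem \ref{th:main} gives $p_e\le\epsilon$.

In the second case, apply Theorem \ref{th:main} with error parameter $1/\ln n$ and
\[
\delta=(1+3\eta)\sqrt{V/n}\,\Phi^{-1}(1-\epsilon).
\]
Condition (\ref{eq:hyp}) holds for large $n$. Since $(1-\eta)(1+3\eta)>1$, the central limit theorem shows that $P_n((1-\eta)\delta)$ tends to a limit smaller than $\epsilon$. Thus $p_e\le\epsilon$ for large $n$.

In both cases the change of the error parameter multiplies $w^*$ by $1+o(1)$. Letting $\eta$ tend to zero slowly with $n$ gives the required codes. The lower bounds follow from Theorem \ref{th:conv}, applied with the gap $\max\{\delta,n^{-1/2}\}$. $\blacksquare$

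\medskip
\textbf{\emph{Proof of Proposition \ref{pr:exp}}}: If a sequence of codes has a positive exponent, part 1) of Theorem \ref{th:conv} gives $\rho n\ge(1-o(1))\ln(n/p_e)/\zeta$. Hence $E(R,\rho)\le\rho\zeta$. For the other direction, fix $\eta$ and $\delta\le\min\{\delta_0,C-R\}$, and put $\epsilon=n\exp(-\rho\zeta n/(1+\eta))$. If $\rho$ is small and $n$ is large, then $\epsilon<1$, condition (\ref{eq:hyp}) holds, and $P_n((1-\eta)\delta)\le\epsilon$ by (\ref{eq:chernoff}). Theorem \ref{th:main} gives codes with generator weights at most $\rho n$, check weights at most $(1+\eta)v^*$ and $p_e\le2\epsilon$. Their exponent is at least $\rho\zeta/(1+\eta)\ge(1-\eta)\rho\zeta$. $\blacksquare$

\end{document}
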